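# A short proof of the anticipation formulas for stepped wedge cluster randomized trials

Claude

*Autonomous unpublished manuscript*

**Summary.** Clusters in a stepped wedge trial may react to an intervention in the period before they receive it. Wang et al. derived the resulting bias and variance formulas for four linear mixed models. We give one short proof of all their theorems, under their assumptions: a complete cross-sectional design, equal cluster-period sizes, and a random cluster intercept, with the variance components treated as known. The proof compares clusters two at a time. For any two clusters that adopt the treatment at different times, the difference of their anticipation indicators has squared length $2$ and inner product $-1$ with the difference of their treatment indicators. The closed-form bias formulas then follow from counting pairs and solving at most two linear equations. For the constant-effect working models, the same argument covers unequal allocation of clusters to sequences.

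## 1 Introduction

A stepped wedge cluster randomized trial (SW-CRT) moves clusters from control to treatment at randomly assigned times. The usual analysis is the model of Hussey and Hughes [1], which has period effects, a random cluster intercept, and a constant treatment effect. Kenny et al. [2] found the expectation of its estimator when the true effect changes with exposure time. Maleyeff et al. [3] obtained the variance for the model with one parameter per exposure time.

Wang et al. [4] added an anticipation effect to both models. Their central result is a set of six bias theorems, accompanied by a variance theorem; we call these their Theorems 1–7, in order of appearance. Their proof treats each working model separately. For the first, it takes the estimator and its weights from [2]. For the second, it inverts a $5\times5$ matrix symbolically. For the third, it applies partitioned inversion twice to a matrix that grows with the number of periods. Expectations are then evaluated as double sums, and the variances need a further calculation with Kronecker products. We know of no other proof of these theorems.

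Several related arguments are available for models without anticipation. Halkiewicz and Alexeev [5] remove the period effects by centering, and recover the weights of [2] from the classical within-cluster and between-cluster decomposition. Levy and Yamal [6] express misspecification bias in general matrix form. The idea of comparing adoption groups in pairs is taken from Goodman-Bacon [7], who used it for the two-way fixed effects estimator. For the model of [1], Matthews [8, equation (8)], extending Lawrie et al. [9], writes the precision as a quadratic form involving the distances between sequences. That expression is equivalent to our identity $\langle Z,Z\rangle=m$. Lemma 1 below is also not new: it combines the Frisch–Waugh–Lovell reduction with Lagrange's identity.

In this article, we show that pairing clusters removes almost all of the computation from [4]. The new observation is that every pair contributes the same two constants, $2$ and $-1$, to the normal equations for the anticipation effect. These constants do not depend on the adoption times or on the correlation. All seven theorems, and the two further theorems in the appendices of [4], follow from one inner product. No result of [1–9] is used in the proofs.

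Section 2 gives the setting and three lemmas. Sections 3 and 4 state the bias and variance formulas, Section 5 gives a numerical illustration, and Section 6 concludes. All proofs are in Appendices A–C.

## 2 Setting, models, and pairs of clusters

### 2.1 Setting and notation

There are $I$ clusters, $J=Q+1\ge3$ periods, and $K$ individuals in every cluster-period. Cluster $i$ belongs to sequence $q_i\in\{1,\dots,Q\}$ and is treated from period $q_i+1$ onward. At least two sequences are occupied. The design is *standard* if every sequence has $I/Q$ clusters.

Treatment, anticipation, and exposure time $s$ are indicated by the $I\times J$ arrays
$$
Z_{ij}=\mathbb 1(j>q_i),\qquad A_{ij}=\mathbb 1(j=q_i),\qquad X^s_{ij}=\mathbb 1(j=q_i+s).
$$
Sums over $s$ run from $1$ to $Q$, so $Z=\sum_sX^s$. For an array $F$, let $F_i\in\mathbb R^J$ be its $i$th row, written as a column, and let $\bar F=I^{-1}\sum_iF_i$.

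### 2.2 Model formulations and estimands

The largest model, called ETI-ANT in [4], is
$$
Y_{ijk}=\mu+\beta_j+\gamma A_{ij}+\sum_s\delta(s)X^s_{ij}+\alpha_i+\epsilon_{ijk}. \tag{1}
$$
The terms $\alpha_i$ and $\epsilon_{ijk}$ are independent, with mean zero and variances $\tau^2\ge0$ and $\sigma^2>0$. There are three submodels: ETI sets $\gamma=0$, HH-ANT sets $\delta(s)\equiv\delta$, and HH imposes both restrictions. The time-averaged treatment effect is $\Delta=Q^{-1}\sum_s\delta(s)$.

Throughout, the data follow (1), which covers all four possible true models. As in the derivations of [4], each working model is fitted by generalized least squares (GLS) with known variance components. Whenever ETI or ETI-ANT is fitted, we assume that it is identifiable. This is automatic if sequences $1$ and $2$ are occupied (Appendix A.1).

Put
$$
\sigma_t^2=\tau^2+\sigma^2,\quad \rho=\frac{\tau^2}{\sigma_t^2},\quad \phi=\frac{\tau^2}{\tau^2+\sigma^2/K},\quad \lambda_1=1-\rho,\quad \lambda_2=1+(JK-1)\rho .
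$$
Let $Y$ be the array of cluster-period means. Each $Y_i$ has covariance $(\sigma^2/K)\mathbf I_J+\tau^2\mathbf 1\mathbf 1^\top=(\sigma^2/K)\Omega^{-1}$, where
$$
\Omega=\mathbf I_J-c\,\mathbf 1\mathbf 1^\top,\qquad
c=\frac{\tau^2}{\sigma^2/K+J\tau^2}=\frac{\phi}{1+\phi Q}=\frac{\lambda_2-\lambda_1}{J\lambda_2}\in[0,1/J). \tag{2}
$$

### 2.3 Pairs of clusters

A *pair* consists of two clusters from different sequences $q<r$, and its *gap* is $d=r-q$. Let $N$ be the number of pairs, and let $\operatorname{Ave}$ denote the average over them. For arrays $F$ and $G$, define
$$
\langle F,G\rangle=\frac1N\sum_{i<i'}(F_i-F_{i'})^\top\Omega\,(G_i-G_{i'})
=\frac IN\sum_i(F_i-\bar F)^\top\Omega\,G_i. \tag{3}
$$
The two expressions agree because both expand to
$$
\frac1N\Big\{I\sum_iF_i^\top\Omega G_i-\Big(\sum_iF_i\Big)^{\!\top}\Omega\Big(\sum_iG_i\Big)\Big\}. \tag{4}
$$

**Lemma 1.** *Suppose an identifiable working model has period effects and regressors $F^1,\dots,F^n$ with coefficients $\theta$. Let $\Gamma=(\langle F^a,F^b\rangle)_{a,b}$ and $v=I\sigma^2/(NK)$. Then*
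$$
\Gamma\hat\theta=(\langle F^a,Y\rangle)_a,\qquad \mathbb V(\hat\theta)=v\,\Gamma^{-1}.
$$

The inner products we need can be read from Table 1. Here $e_j$ is the $j$th unit vector of $\mathbb R^J$, and $e_j=0$ for $j\notin\{1,\dots,J\}$.

**Table 1.** Row of the earlier cluster minus row of the later cluster, for a pair from sequences $q<r$.

| Array | Difference | Sum of entries |
|---|---|---|
| $A$ | $e_q-e_r$ | $0$ |
| $Z$ | $e_{q+1}+\dots+e_r$ | $d$ |
| $X^s$ | $e_{q+s}-e_{r+s}$ | $\mathbb 1(q\le J-s<r)$ |

**Lemma 2.** *For any allocation of clusters to sequences,*
$$
\langle A,A\rangle=2,\quad \langle A,Z\rangle=-1,\quad \langle Z,Z\rangle=m,\quad \langle A,X^s\rangle=-p_s,\quad \langle Z,X^s\rangle=h_s,
$$
*where*
$$
m=\operatorname{Ave}(d-cd^2),\qquad p_s=\operatorname{Ave}\mathbb 1(d=s),\qquad
h_s=\operatorname{Ave}\{\mathbb 1(d\ge s)-cd\,\mathbb 1(q\le J-s<r)\}.
$$
*Moreover, $\sum_sh_s=m>1/2$.*

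In a standard design these averages are simple counts. Let $\bar Y_j(q)$ be the mean outcome of sequence $q$ in period $j$.

**Lemma 3.** *In a standard design,*
$$
m=\frac{J(2-cQ)}6,\qquad p_s=\frac{2(Q-s)}{Q(Q-1)},\qquad h_s=\frac{(J-s)\{Q-s-cQ(s-1)\}}{Q(Q-1)}.
$$
*Also, $\langle Z,Y\rangle=\frac2{Q-1}\sum_{q,j}z_{qj}\bar Y_j(q)$ and $\langle A,Y\rangle=\frac2{Q-1}\sum_{q,j}a_{qj}\bar Y_j(q)$, where*
$$
z_{qj}=\mathbb 1(j>q)-\frac{j-1}Q+c\Big(q-\frac J2\Big),\qquad a_{qj}=\mathbb 1(j=q)-\frac{1-\mathbb 1(j=J)}Q .
$$

## 3 Behavior of the estimators under misspecification

To express the results in the parametrization of [4], put $u=\phi Q$ and
$$
D_0=(Q^2-1)(2+u),\qquad D_1=(Q-1)\{(Q-2)u+2Q-1\},
$$
$$
g_s=(J-s)\{Q-s+u(J-2s)\}.
$$

### 3.1 Working model: HH

The first theorem contains Theorems 1 and 2 of [4].

**Theorem 1.** *(a) For any allocation,*
$$
\hat\delta^{\rm HH}=\frac{\langle Z,Y\rangle}m,\qquad
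\mathbb E(\hat\delta^{\rm HH})=\sum_s\frac{h_s}m\,\delta(s)+\omega\gamma,\qquad \omega=-\frac1m .
$$
*If the true model is HH-ANT, the expectation is $\delta+\omega\gamma$.*

*(b) In a standard design,*
$$
\hat\delta^{\rm HH}=\frac{12(1+u)}{D_0}\sum_{q,j}z_{qj}\bar Y_j(q),\qquad
\frac{h_s}m=\frac{6g_s}{QD_0},\qquad
\omega=-\frac{6(1+\phi Q)}{(Q+1)(2+\phi Q)} .
$$
*Furthermore, $\omega=\sum_{q=1}^Q\omega(q)$, where $\omega(q)=-6\{u(Q-1)+2(q-1)\}/(QD_0)$ is the coefficient of $\bar Y_q(q)$.*

Ignored anticipation therefore shifts the estimator in the direction opposite to $\gamma$, whatever the allocation. With $\gamma=0$, part (b) also gives the formulas of Kenny et al. [2].

### 3.2 Working model: ETI

Let $M=(\langle X^s,X^t\rangle)_{s,t=1}^Q$ and $p=(p_1,\dots,p_Q)^\top$. The next theorem contains Theorems 3 and 4 of [4], which concern three periods.

**Theorem 2.** *The vector of ETI estimators has bias $-\gamma M^{-1}p$. If $J=3$, then for any allocation,*
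$$
\mathbb E\{\hat\delta^{\rm ETI}(1)\}=\delta(1)-(1+\phi)\gamma,\qquad
\mathbb E\{\hat\delta^{\rm ETI}(2)\}=\delta(2)-(1+2\phi)\gamma .
$$

The case of a true HH-ANT model is obtained by setting $\delta(1)=\delta(2)=\delta$.

### 3.3 Working model: HH-ANT

The next theorem contains Theorem 6 of [4] and, on setting $\gamma=0$, their Theorem 5.

**Theorem 3.** *(a) For any allocation,*
$$
\hat\delta^{\text{HH-ANT}}=\frac{\langle 2Z+A,Y\rangle}{2m-1},\qquad
\hat\gamma^{\text{HH-ANT}}=\frac{\langle Z+mA,Y\rangle}{2m-1}.
$$
*Their expectations are $\sum_s\pi(s)\delta(s)$ and $\gamma+\sum_s\psi(s)\delta(s)$, respectively, where*
$$
\pi(s)=\frac{2h_s-p_s}{2m-1},\qquad \psi(s)=\frac{h_s-mp_s}{2m-1}.
$$

*(b) In a standard design,*
$$
\hat\delta^{\text{HH-ANT}}=\frac{6(1+u)}{D_1}\sum_{q,j}(2z_{qj}+a_{qj})\bar Y_j(q),
$$
$$
\hat\gamma^{\text{HH-ANT}}=\frac1{D_1}\sum_{q,j}\{6(1+u)z_{qj}+J(2+u)a_{qj}\}\bar Y_j(q),
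$$
*and*
$$
\pi(s)=\frac{6\{(Q-s)^2+u(Q^2-3Qs+Q+2s^2-2s+1)\}}{QD_1},
$$
$$
\psi(s)=\frac{(Q-s)(J-3s)+u\{J(2Q+3)-8Js+6s^2\}}{QD_1}.
$$

The contrast $2Z+A$ appears because it is orthogonal to $A$ within every single pair. In the numerator of the estimator, adjusting for anticipation amounts to counting the anticipation period as half treated.

## 4 Variance formulas with an anticipation term

Let $T_i$ be the matrix of treatment regressors for cluster $i$. For HH-ANT, take $T_i=Z_i$ and read $(M,p)$ as $(m,1)$. For ETI-ANT, take $T_i=(X^1_i,\dots,X^Q_i)$, with $M$ and $p$ as in Section 3.2. The design constants of [4] are
$$
U_1=\sum_iT_i^\top\mathbf 1,\qquad U_2=\sum_iT_i^\top T_i,\qquad W_1=\Big(\sum_iT_i\Big)^{\!\top}\Big(\sum_iT_i\Big),
$$
$$
W_2=\sum_iT_i^\top\mathbf 1\mathbf 1^\top T_i,\qquad W_3=\Big\|\sum_iA_i\Big\|^2,\qquad W_5=\Big(\sum_iT_i\Big)^{\!\top}\Big(\sum_iA_i\Big).
$$
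For HH-ANT, both $U_1$ and $U_2$ equal the number $U$ of treated cluster-periods. The following theorem contains Theorem 7 of [4] and the theorem in their Web Appendix B.2.

**Theorem 4.** *(a) For any allocation, the treatment coefficients in HH-ANT, or in an identifiable ETI-ANT model, have covariance*
$$
\Sigma=v\big(M-\tfrac12pp^\top\big)^{-1}=\frac{IJ\lambda_1\lambda_2\sigma_t^2}{K}\,B^{-1},
$$
*where*
$$
B=\lambda_2\Big(U_1U_1^\top+IJU_2-JW_1-IW_2-\frac{JW_5W_5^\top}{I^2-W_3}\Big)+\lambda_1\big(IW_2-U_1U_1^\top\big).
$$
*In particular, $\mathbb V(\hat\Delta^{\text{ETI-ANT}})=Q^{-2}\mathbf 1^\top\Sigma\mathbf 1$. For HH and ETI, the same formulas hold with the terms in $p$ and $W_5$ deleted.*

*(b) In a standard design,*
$$
\mathbb V(\hat\delta^{\rm HH})=\frac{12Q\sigma_t^2\lambda_1\lambda_2}{IK(Q-1)\{Q\lambda_1+(Q+2)\lambda_2\}},
$$
$$
\mathbb V(\hat\delta^{\text{HH-ANT}})=\frac{12Q\sigma_t^2\lambda_1\lambda_2}{IK(Q-1)\{Q\lambda_1+(Q-1)\lambda_2\}}.
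$$

Wang et al. compare these two variances analytically for standard designs. Part (a) gives the comparison for every allocation:
$$
\frac{\mathbb V(\hat\delta^{\text{HH-ANT}})}{\mathbb V(\hat\delta^{\rm HH})}=\frac{2m}{2m-1}=\frac2{2+\omega}>1 .
$$
Thus the single number $m$ determines both the bias from ignoring anticipation and the cost of adjusting for it.

## 5 A numerical illustration

Simulation Study II of [4] uses a standard design with $I=32$, $J=9$, $K=100$, $\tau=0.141$, $\sigma=1$, $\delta=0.075$, and $\gamma=0.04$. Here $N=448$, $c\approx0.1052$, and $m\approx1.737$.

Theorem 1 gives $\mathbb E(\hat\delta^{\rm HH})\approx0.0520$, against the reported simulation mean of $0.0521$. Theorem 4 gives standard deviations $0.0203$ for HH and $0.0240$ for HH-ANT. Both agree with the reported average model-based standard errors.

## 6 Concluding remarks

The proof is short for two reasons. Period effects cancel in differences between clusters, so they never enter a matrix inverse or an expectation. The anticipation indicator has the same row total in every cluster, so the correlation drops out of every inner product that involves it. Only $m$ and $h_s$ depend on the correlation in the constant-effect analyses, and they come directly from Table 1.

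The limitations are those of [4]. Equal cluster-period sizes give the common matrix $\Omega$ in (3), and exchangeable correlation gives its form (2). The formulas are exact for known variance components and do not describe the effect of estimating them. For the ETI working model with more than three periods, the bias is given in matrix form only.

## Appendix A. Proofs of the bias formulas

### A.1 The three lemmas

**Proof of Lemma 1.** Deviations from cluster-period means have mean zero under every model and are uncorrelated with $Y$, so GLS depends on the data only through $Y$. Put $R=Y-\sum_a\theta_aF^a$. Then GLS minimizes $\sum_i(R_i-b)^\top\Omega(R_i-b)$ over $\theta$ and the period means $b\in\mathbb R^J$.

For fixed $\theta$, the minimum is attained at $b=\bar R$ and equals $(N/I)\langle R,R\rangle$. Minimizing over $\theta$ gives the stated equations. Since $\langle F,F\rangle=0$ exactly when all rows of $F$ coincide, $\Gamma$ is invertible exactly when the model is identifiable.

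By the second expression in (3) and the independence of clusters,
$$
\operatorname{Cov}(\langle F,Y\rangle,\langle G,Y\rangle)=\frac{I^2\sigma^2}{N^2K}\sum_i(F_i-\bar F)^\top\Omega(G_i-\bar G)=v\langle F,G\rangle .
$$
Hence $\mathbb V(\hat\theta)=\Gamma^{-1}(v\Gamma)\Gamma^{-1}=v\Gamma^{-1}$. ∎

**Proof of Lemma 2.** Clusters in the same sequence have identical indicators, so the first expression in (3) is an average over pairs. Apply
$$
x^\top\Omega y=x^\top y-c(\mathbf 1^\top x)(\mathbf 1^\top y)
$$
to the rows of Table 1. In the order of the lemma, one pair contributes
$$
2,\qquad -1,\qquad d-cd^2,\qquad -\mathbb 1(d=s),\qquad \mathbb 1(d\ge s)-cd\,\mathbb 1(q\le J-s<r).
$$
The identity $\sum_sh_s=m$ follows from $Z=\sum_sX^s$. Finally, $d-cd^2>d(J-d)/J\ge(J-1)/J>1/2$. ∎

It follows that HH and HH-ANT are always identifiable, since their matrices $\Gamma$ have determinants $m$ and $2m-1$. For a pair from sequences $1$ and $2$, the differences of $A,X^1,\dots,X^Q$ are $e_1-e_2,\dots,e_Q-e_J,e_J$. These are linearly independent, so such a pair makes ETI and ETI-ANT identifiable.

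**Proof of Lemma 3.** The average is now uniform over the $Q(Q-1)/2$ choices of $q<r$. We make three counts.

1. There are $Q-s$ choices with gap $s$, and hence $(J-s)(Q-s)/2$ choices with gap at least $s$.
2. For $0\le n\le Q$, there are $n(Q-n)$ choices with $q\le n<r$. The midpoints of the ranges of $q$ and $r$ differ by $Q/2$, so these gaps total $n(Q-n)Q/2$.
3. The triple $(q,d,J-r)$ runs over all triples of positive integers with sum $J$, so $\operatorname{Ave}(d)=J/3$ by symmetry. The ratio $\operatorname{Ave}(d^2)/\operatorname{Ave}(d)$ is the mean of $d$ under the weights $d(Q-d)$, which is $Q/2$ by symmetry.

Count 1 gives $p_s$. Counts 1 and 2, with $n=J-s$, give $h_s$. Count 3 gives $m=(J/3)(1-cQ/2)$.

For the last assertion, note that $\bar Z_j=(j-1)/Q$ and $\bar A_j=\mathbb 1(j\le Q)/Q$. For a cluster in sequence $q$, the vectors $Z_i-\bar Z$ and $A_i-\bar A$ have entry sums $J/2-q$ and $0$. Multiplying them by $\Omega$ therefore gives $(z_{qj})_j$ and $(a_{qj})_j$. Since $N=I^2(Q-1)/(2Q)$, grouping the second expression in (3) by sequence gives the factor $(I/N)(I/Q)=2/(Q-1)$. ∎

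### A.2 General designs

Period effects cancel in (3), so $\mathbb E\langle F,Y\rangle=\gamma\langle F,A\rangle+\sum_s\delta(s)\langle F,X^s\rangle$ for every fixed array $F$. By Lemma 2,
$$
\mathbb E\langle Z,Y\rangle=-\gamma+\sum_sh_s\delta(s),\qquad
\mathbb E\langle A,Y\rangle=2\gamma-\sum_sp_s\delta(s). \tag{5}
$$

**Proof of Theorem 1(a).** By Lemmas 1 and 2, $m\hat\delta=\langle Z,Y\rangle$. Apply (5), and use $\sum_sh_s=m$ when the effect is constant. ∎

**Proof of Theorem 2.** Let $\boldsymbol\delta=(\delta(1),\dots,\delta(Q))^\top$. Taking expectations in Lemma 1 gives $M\,\mathbb E(\hat{\boldsymbol\delta})=M\boldsymbol\delta-\gamma p$.

If $J=3$, every pair has $(q,r)=(1,2)$, and the differences of $X^1$ and $X^2$ are $e_2-e_3$ and $e_3$. With $c=\phi/(1+2\phi)$, we obtain
$$
M=\begin{pmatrix}2&-1\\-1&1-c\end{pmatrix},\qquad p=\begin{pmatrix}1\\0\end{pmatrix},\qquad
M^{-1}p=\frac1{1-2c}\begin{pmatrix}1-c\\1\end{pmatrix}=\begin{pmatrix}1+\phi\\1+2\phi\end{pmatrix}.
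$$
∎

**Proof of Theorem 3(a).** By Lemmas 1 and 2, the normal equations are
$$
m\hat\delta-\hat\gamma=\langle Z,Y\rangle,\qquad -\hat\delta+2\hat\gamma=\langle A,Y\rangle .
$$
Twice the first plus the second gives $\hat\delta$. The first plus $m$ times the second gives $\hat\gamma$. The expectations follow from (5). ∎

### A.3 Standard designs

**Proof of Theorems 1(b) and 3(b).** Only a change of notation remains. Put $\kappa=6(1+u)(Q-1)$. Since $cQ=u/(1+u)$, Lemma 3 gives
$$
\kappa m=D_0,\qquad \kappa(2m-1)=2D_1,\qquad \frac{2\kappa}{Q-1}=12(1+u),
$$
$$
\kappa h_s=\frac{6g_s}Q,\qquad \kappa p_s=\frac{12(1+u)(Q-s)}Q,\qquad \kappa mp_s=\frac{2J(2+u)(Q-s)}Q .
$$
Multiply the numerator and denominator of each fraction in Theorems 1(a) and 3(a) by $\kappa$. This gives the three estimators, $h_s/m$, and $\omega$, together with
$$
\pi(s)=\frac{6\{g_s-(1+u)(Q-s)\}}{QD_1},\qquad \psi(s)=\frac{3g_s-J(2+u)(Q-s)}{QD_1}.
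$$
Inserting $g_s=(J-s)(Q-s)+u(J^2-3Js+2s^2)$ gives the stated numerators.

Finally, $\gamma$ enters only the means $\bar Y_q(q)$, so $\omega$ is the sum of their coefficients. These are $12(1+u)z_{qq}/D_0=\omega(q)$. ∎

## Appendix B. Proof of the variance formulas

**Proof of Theorem 4.** Order the regressors as $(A,T)$. By Lemma 2,
$$
\Gamma=\begin{pmatrix}2&-p^\top\\-p&M\end{pmatrix}.
$$
Eliminating the first coordinate shows that the treatment block of $v\Gamma^{-1}$ is $v(M-\tfrac12pp^\top)^{-1}$. If $A$ is not fitted, the covariance is $vM^{-1}$.

It remains to introduce the design constants. Formula (4) gives
$$
NM=IU_2-W_1-c(IW_2-U_1U_1^\top).
$$
Differences between rows of $A$ have entry sum zero, so $\Omega$ may be replaced by the identity in any inner product with $A$. Since $T_i^\top A_i=0$ and $A_i^\top A_i=1$, formula (4) also gives
$$
Np=W_5,\qquad 2N=I^2-W_3 .
$$
By (2), $J\lambda_2c=\lambda_2-\lambda_1$, and so $J\lambda_2N(M-\tfrac12pp^\top)=B$. Since $\sigma^2=\lambda_1\sigma_t^2$, we also have $J\lambda_2Nv=IJ\lambda_1\lambda_2\sigma_t^2/K$. This proves (a).

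For (b), the two variances are $v/m$ and $v/(m-\tfrac12)$. In a standard design,
$$
v=\frac{2Q\lambda_1\sigma_t^2}{IK(Q-1)},\qquad 6\lambda_2m=Q\lambda_1+(Q+2)\lambda_2,
$$
and substitution gives the result. ∎

## Appendix C. Higher-order anticipation

The same counts prove the theorem in Web Appendix E of [4].

**Theorem 5.** *Consider a standard design with constant treatment effect $\delta$. Suppose that $A_{ij}$ in (1) is replaced by $\mathbb 1(q_i-\ell<j\le q_i)$, where $1\le\ell\le Q$. Then $\mathbb E(\hat\delta^{\rm HH})=\delta+\omega_\ell\gamma$, where*
$$
\omega_\ell=-\frac{\ell\{6Q^2-6\ell Q+2\ell^2-2+u(6Q^2-9\ell Q+3Q+4\ell^2-3\ell-1)\}}{QD_0}.
$$

**Proof.** The new indicator is $\sum_{t=0}^{\ell-1}X^{-t}$, where $X^{-t}_{ij}=\mathbb 1(j=q_i-t)$. For a pair, the difference of $X^{-t}$ is $e_{q-t}-e_{r-t}$. The pair therefore contributes $-\mathbb 1(d>t)+cd\,\mathbb 1(q\le t<r)$ to $\langle Z,X^{-t}\rangle$. Counts 1 and 2 in the proof of Lemma 3 give
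$$
\omega_\ell=\frac1m\sum_{t=0}^{\ell-1}\langle Z,X^{-t}\rangle
=-\frac6{QD_0}\sum_{t=0}^{\ell-1}(Q-t)\{(1+u)(Q-1)-(1+2u)t\}.
$$
Substituting
$$
6\sum_{t=0}^{\ell-1}(Q-t)=3\ell(2Q-\ell+1),\qquad 6\sum_{t=0}^{\ell-1}t(Q-t)=\ell(\ell-1)(3Q-2\ell+1)
$$
gives the formula. ∎

## References

1. Hussey MA, Hughes JP. Design and analysis of stepped wedge cluster randomized trials. *Contemporary Clinical Trials.* 2007;28(2):182–191.
2. Kenny A, Voldal EC, Xia F, Heagerty PJ, Hughes JP. Analysis of stepped wedge cluster randomized trials in the presence of a time-varying treatment effect. *Statistics in Medicine.* 2022;41(22):4311–4339.
3. Maleyeff L, Li F, Haneuse S, Wang R. Assessing exposure-time treatment effect heterogeneity in stepped-wedge cluster randomized trials. *Biometrics.* 2023;79(3):2551–2564.
4. Wang H, Chen X, Courtright KR, Halpern SD, Harhay MO, Taljaard M, Li F. On anticipation effect in stepped wedge cluster randomized trials. arXiv:2504.08158; 2025.
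5. Halkiewicz SMS, Alexeev S. Adequacy radii for stepped-wedge trials with time-varying effects. arXiv:2610.35853; 2026.
6. Levy SM, Yamal JM. A framework for parametric time-varying treatment effects in multiple intervention stepped wedge design clinical trials in the presence of non-uniform cluster-period correlation structures. arXiv:2607.22936; 2026.
7. Goodman-Bacon A. Difference-in-differences with variation in treatment timing. *Journal of Econometrics.* 2021;225(2):254–277.
8. Matthews JNS. Highly efficient stepped wedge designs for clusters of unequal size. arXiv:1811.05359; 2018.
9. Lawrie J, Carlin JB, Forbes AB. Optimal stepped wedge designs. *Statistics & Probability Letters.* 2015;99:210–214.
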